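\documentclass{eptcs}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\rd}{\mathit{read}}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Termination of One String Rewrite Rule under a Fixed Set of
Forbidden Patterns is $\Pi^0_2$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{One String Rewrite Rule under Fixed Forbidden Patterns}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
We construct a finite set of linear forbidden here-patterns over two unary
symbols under which termination of a single string rewrite rule
$\la\lb \to w$ is $\Pi^0_2$-complete. The patterns are fixed and the word $w$
is the only input. Hence, under this one local restriction, one string rule is
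as hard to analyze as arbitrary finite rewrite systems. For a second fixed set
of patterns we show that termination is undecidable, namely
$\Sigma^0_1$-complete, even for a single context-free rule $\la \to w$. The
one-rule problem without forbidden patterns is not settled by these results.
\end{abstract}

\section{Introduction and Overview}

Forbidden patterns were introduced by Gramlich and Schernhammer \cite{wrs09} to
exclude rewrite steps on the basis of the surroundings of the redex. They are
meant to remove infinite reductions while keeping the resulting relation easy to
analyze. In \cite{iws10} the same authors give a dependency pair framework for
this analysis. Its context processor only uses patterns that cannot be destroyed
by steps parallel to or below the forbidden position, and they propose to look
for larger usable classes. This raises the question of how much difficulty the
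interplay of patterns and rules can add when the rules themselves are as simple
as possible.

The classical test case is a single string rewrite rule. Without restrictions,
termination is $\Pi^0_2$-complete for finite term rewriting systems (TRSs)
\cite{egz09}. It is undecidable for one term rewrite rule \cite{dauchet} and for
three string rewrite rules \cite{ms05}. For one string rewrite rule,
decidability is a long-standing open problem, cf.\ the surveys
\cite{kfoury,nyberg}, with positive answers for subclasses such as that of
\cite{geser}.

In this work we determine the degree of the one-rule problem in the presence of
forbidden patterns. We give two finite sets $\Pi_{\la\lb}$ and $\Pi_{\la}$ of
linear here-patterns over the alphabet $\{\la,\lb\}$ such that
\begin{itemize}
\item $\Pi_{\la\lb}$-termination of a given rule $\la\lb \to w$ is
$\Pi^0_2$-complete (Theorem~\ref{thm_ab}), and
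\item $\Pi_{\la}$-termination of a given rule $\la \to w$ is
$\Sigma^0_1$-complete (Theorem~\ref{thm_a}).
\end{itemize}
Each pattern merely forbids a step when a certain word surrounds the redex.
Since the patterns are fixed, the whole instance is contained in one right-hand
side. The two degrees are the highest that any finite set of patterns can give
for rules of the respective shape. For comparison, without patterns the rule
$\la \to w$ terminates exactly if $\la$ does not occur in $w$.

Two difficulties have to be overcome. First, every step writes the same word,
and this word may be much longer than all patterns. A pattern that sees one end
of it does not see the other. We therefore store and transmit information solely
by the choice of the position at which a step is made. Second, patterns only
forbid. Removing context never disables a step, so a piece cut out of an
intended computation keeps computing. For the rule $\la \to w$ even a single
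letter is such a piece.

The proof has three layers. Section~\ref{sec_machines} provides two stack
machines whose behavior is under control from arbitrary start configurations.
Section~\ref{sec_towers} encodes their runs by ever longer rows of tiles.
Section~\ref{sec_insert} builds these rows by inserting a single word.
In Section~\ref{sec_main} we express insertion by one rule and draw some
consequences for termination provers.

\section{Preliminaries}

For the basics of rewriting we refer to \cite{bn98}. A word $f_1\cdots f_n$ is
identified with the term $f_1(\cdots f_n(\xi)\cdots)$, where $\xi$ is a
variable. We need only one type of forbidden pattern from \cite{wrs09,iws10},
namely the linear \emph{here-pattern} $\langle uv(\xi), 1^{|u|}, h\rangle$ for
words $u,v$, which we write as $(u,v)$. It forbids the step $yly' \to yry'$ with
a rule $l \to r$ if $u$ is a suffix of $y$ and $v$ is a prefix of $ly'$. A rule
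is \emph{$\Pi$-terminating} if no word starts an infinite derivation in which no
step is forbidden by a pattern of $\Pi$. A step that is allowed in a word is
allowed in every factor containing the redex (cf.\ the extraction lemma of
\cite{iws10}).

\begin{example}
Consider $\la \to \la\lb\la$ and
$\Pi = \{(\lb,\la), (\varepsilon,\la\lb)\}$. After one step both new occurrences
of $\la$ are forbidden for good, so the rule is $\Pi$-terminating. Without the
second pattern, the leftmost letter of $\la$ and of its reducts can be rewritten
forever. Such derivations along an end of the word will need special attention.
\end{example}

A \emph{gap} of a word is a place between two adjacent letters or at one of the
two ends. It is \emph{inside} a factor if it lies between two letters of that
factor. For a fixed word $z$, an \emph{insertion} is a step $yy' \to yzy'$. A
set $F$ of pairs of words \emph{forbids} this insertion if there is
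$(u,v) \in F$ such that $u$ is a suffix of $y$ and $v$ is a prefix of $y'$.

Completeness refers to many-one reductions. We write $W_x$ for the recursively
enumerable set with index $x \in \{0,1\}^*$. The halting problem is
$\Sigma^0_1$-complete, and $\{x \mid W_x \text{ is infinite}\}$ is
$\Pi^0_2$-complete \cite{soare}. Throughout,
$\Sigma = \{\triangleright,0,1,\triangleleft\}$ and
$\hat x = {\triangleright}x{\triangleleft}$.

\section{Two Stack Machines}
\label{sec_machines}

Every application of our rule will deliver a new copy of the input. The
following machine model reflects this.

\begin{definition}[stack machine]
A \emph{stack machine} is a finite directed graph whose edges are labelled with
operations on finitely many stacks. On input $x \in \{0,1\}^*$ they act as
follows.
\begin{itemize}
\item $\push_i(\gamma)$ puts an item on stack $i$ that consists of the symbol
$\gamma$ and a private copy of $x\triangleleft$.
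\item $\pop_i(\gamma)$ is enabled if the top item of stack $i$ has symbol
$\gamma$, and removes it.
\item $\rd_i(\sigma)$, for $\sigma \in \{0,1,\triangleleft\}$, is enabled if the
copy in the top item of stack $i$ begins with $\sigma$, and deletes this letter.
\end{itemize}
A \emph{run} follows enabled edges. It may start at any vertex, with arbitrary
finite or infinite stacks. The initial items contain no copy of the input. While
stack $i$ holds no pushed item, $\rd_i(\sigma)$ is enabled and has no effect.

The machine is \emph{immortal} on $x$ if it has an infinite run, and
\emph{finitely immortal} on $x$ if it has an infinite run from finite stacks.
\end{definition}

We describe machines by programs. They use two stacks $A_0,A_1$ holding tokens
and separators $\#$. By $|A_i| \in \mathbb{N}\cup\{\infty\}$ we denote the number
of consecutive tokens on top of $A_i$. Tests like $|A_i| \geq 2$ are done by
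popping at most two items and pushing them back.

Both programs simulate a deterministic stack machine $U$, which in turn
simulates a Turing machine on two work stacks. The machine $U$ reads the input
from the top item of a stack $I$, which it never pushes or pops. When started at
its start vertex, it pops from its work stacks only what it has pushed. The
current vertex of $U$ is kept in the finite control. To \emph{start} $U$ means
to push an item on $I$ and to set this vertex to the start vertex. A
\emph{logged step} executes the next edge of $U$ and pushes this edge on a log
stack; it is stuck if $U$ has halted. An \emph{undo step} pops an edge from the
log and performs the inverse push or pop, or nothing in the case of a read.

The first machine uses the familiar device of restarting a simulation with
growing time bounds (cf.\ \cite{herman}).

\begin{lemma}
\label{lem_fin}
There is a stack machine $S_{\la\lb}$ that is finitely immortal on $x$ if and
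only if $W_x$ is finite.
\end{lemma}
\begin{proof}
Let $U$ enumerate $W_x$ forever and pop one token from a further stack $G$ for
each new element; it is stuck if there is none. The machine $S_{\la\lb}$ repeats
the following round.
\begin{enumerate}
\item Push a token on $A_0$ and start $U$.
\item While $|A_0| \geq 1$: move a token from $A_0$ to $A_1$ and do a logged step.
\item While $|A_1| \geq 1$: move a token from $A_1$ to $A_0$ and do an undo step.
\item Pop $I$.
\end{enumerate}
If $W_x$ is finite, the run from Stage 1 with $A_0 = A_1 = \#$ and $|W_x|$
tokens on $G$ is infinite.

Conversely, in an infinite run from finite stacks each loop is always left,
because it consumes a finite stack. So at some time Stage 1 is reached with
$|A_1| = 0$. From then on the rounds simulate $t, t+1, t+2,\ldots$ steps of $U$
on $x$, for some $t$, and each round restores $G$. Hence $|W_x|$ is bounded by
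the size of $G$.
\end{proof}

With infinite stacks these loops need not end. As in Hooper's proof that
immortality is undecidable \cite{hooper}, the remedy is to call a fresh
simulation from within every loop. We give the argument in full, since we need
one fixed machine with an input.

\begin{lemma}
\label{lem_hooper}
There are a stack machine $S_{\la}$ and a $\Sigma^0_1$-complete set $X$ such that
$S_{\la}$ is finitely immortal on every $x \notin X$ and is not immortal on any
$x \in X$.
\end{lemma}
\begin{proof}
Choose $U$ such that the set $X$ of inputs on which it halts is
$\Sigma^0_1$-complete. For $i \in \{0,1\}$ and $j = 1-i$ let $P_i$ be the
following procedure.
\begin{enumerate}
\item Push $\#$ on $A_j$ and start $U$.
\item While $|A_i| \geq 2$: move a token from $A_i$ to $A_j$, do a logged step,
and call $P_j$.
\item While $|A_j| \geq 1$: move a token from $A_j$ to $A_i$, do an undo step,
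and call $P_j$.
\item Pop $\#$ from $A_j$, pop $I$, and return.
\end{enumerate}
The main loop of $S_{\la}$ forever pushes a token on $A_0$ and calls $P_0$. A
call is an edge that pushes the calling loop and the current vertex of $U$ on a
control stack. A return is an edge that pops such an address. A return from
$P_j$ can only resume a loop of $P_i$ or, if $j=0$, the main loop. Whenever
$P_i$ is resumed, it first checks that $|A_i| \geq 1$ and is stuck otherwise.

Let $s \leq \infty$ be the number of steps of $U$ on $x$. The \emph{argument} of
a call of $P_i$ is the value $k$ of $|A_i|$ at the call. For finite $k$ the
nested calls have the arguments $1,\ldots,k-1$ and then $k-2,\ldots,0$. By
induction on $k$, a call with finite argument $k \leq s+1$ returns and restores
all stacks. It follows that a call with argument $k > s+1$, finite or not, gets
stuck at its $(s+1)$-th logged step. If $s = \infty$, the main loop therefore
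runs forever from $A_0=A_1=\#$.

Now let $s < \infty$ and assume that there is an infinite run. Every call made
during this run has argument at most $s+1$ and returns with all stacks restored.
So the run never enters the main loop, whose arguments increase. Consider the
invocation in which the run starts, or one that is resumed through an initial
item of the control stack. It leaves Stage 2, since the arguments of its calls
increase there. It also leaves Stage 3, since there they are finite and
decrease. Thus it returns through another initial item, and infinitely many such
invocations are resumed one after the other.

Suppose one of them, of $P_i$, is resumed with $|A_j| = k$. Then $k \leq s+2$,
as otherwise its next call has an argument of at least $k-1 > s+1$. The check
gives $|A_i|+|A_j| \geq k+1$, and both loops preserve this sum. So it returns
with $|A_i| \geq k+1$, and this is the value of $k$ for the next resumed
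invocation, which is one of $P_j$. Hence $k$ increases forever, a contradiction.
\end{proof}

\section{Towers of Tiles}
\label{sec_towers}

Next we encode a run by a sequence of rows, one for each step. Every tile of a
row is replaced by a block that spells the input. Additional blocks may appear
in between, and the encoding has to work wherever they appear.

\begin{definition}[tile system, tower]
A \emph{tile system} consists of a finite set $\mathcal{T}$ of tiles, each with
a \emph{kind} in $\Sigma$ and with all kinds occurring, relations
$H \subseteq \mathcal{T}\times\mathcal{T}$ and
$V \subseteq (\mathcal{T}\cup\{\bot\})\times\mathcal{T}$, and sets of
\emph{initial} and \emph{final} tiles.

Fix an input $x$. A \emph{row} is a nonempty word of tiles. It is
\emph{bordered} if its first tile is initial and its last tile is final. A
\emph{block} is a row whose kinds spell $\hat x$. A \emph{padding} of a row is
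obtained by putting any number of symbols $\bot$ between its tiles. A row $u'$
is a \emph{successor} of $u$ along the padding $p_1\cdots p_k$ of $u$ if
\begin{itemize}
\item $u' = B_1\cdots B_k$ for blocks $B_i$ (we call $p_i$ the \emph{parent} of
$B_i$),
\item $(p_i,t) \in V$ for the first tile $t$ of $B_i$, for each $i$, and
\item $(t,t') \in H$ for all consecutive tiles $t,t'$ of $u'$.
\end{itemize}
A \emph{tower} is an infinite sequence $u_0,u_1,\ldots$ of rows, each a successor
of the previous one. It is bordered if $u_1,u_2,\ldots$ are bordered. A nonempty
set $\mathcal{U}$ of rows is \emph{invariant} if every $u \in \mathcal{U}$ has,
along each of its paddings, a bordered successor in $\mathcal{U}$.
\end{definition}

The idea is to represent a stack item by marks that are put on all tiles of the
row in which the item is pushed. Only the marks of the top item are active. They
record which of their right neighbors have to be reactivated when the item is
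popped.

\begin{lemma}
\label{lem_tiles}
For every stack machine $S$ there is a tile system such that for all inputs $x$:
\begin{enumerate}
\item[(a)] If there is a tower, then $S$ is immortal on $x$.
\item[(b)] If there is a bordered tower, then $S$ is finitely immortal on $x$.
\item[(c)] If $S$ is finitely immortal on $x$, then there is an invariant set.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{mark} consists of a stack symbol, a letter of $\Sigma$ and three flags
called \emph{active}, \emph{link} and \emph{cursor}. A tile consists of a kind,
an edge of $S$, finitely many auxiliary bits and, for each stack, at most one
\emph{inherited} mark and a word of at most two marks, its \emph{content}. All
such tuples are tiles. We use $H$ and $V$ to impose the following conditions on
a successor row.

All its tiles carry the same edge, and this edge starts where the edge of each
parent other than $\bot$ ends. For each stack, the first and second mark in the
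content of a parent, if present, are inherited by the first and second tile of
its block. No other marks are inherited. On the stacks not addressed by the edge,
the content of a tile is what it inherits. On the addressed stack it is
determined as follows.
\begin{itemize}
\item $\push(\gamma)$: The content is a new mark, followed by the inherited mark
(if any) made inactive. The new mark is active, its symbol is $\gamma$ and its
letter is the kind of the tile. It has the cursor flag iff this kind is
$\triangleright$, and the link flag iff the tile inherits an active mark.
\item $\pop(\gamma)$: Every active inherited mark must have symbol $\gamma$ and
is deleted. An inactive one is kept. It becomes active iff the previous
inherited mark in the row is active and has the link flag.
\item $\rd(\sigma)$: All marks are kept. An active mark has the cursor flag
afterwards iff the previous active mark in the row had it before. In this case
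its letter must be $\sigma$.
\end{itemize}
Each condition needs only a bounded amount of information to be passed from a
tile to its right neighbor, which is what the auxiliary bits are for. The
information about a ``previous'' mark that enters the first tile of a row is
unconstrained. One more bit records whether a mark has been deleted so far in
the row. A tile is initial if this bit enters it unset. A tile is final if the
bit leaves it set or its edge is not a pop. So in a bordered row every pop
deletes at least one mark.

(a) The edges of the rows $u_2,u_3,\ldots$ of a tower form a path, and each of
these rows has at least two blocks. Fix a stack and match its pushes and pops on
this path like brackets. Let $\mu_n$ be the concatenation of its contents in
$u_n$. The marks inherited in $u_n$ spell $\mu_{n-1}$.

Suppose $u_n$ performs a push. Then $\mu_n$ begins with an active mark, and the
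letters of its active marks spell $\hat x^k$ with $k \geq 2$. Its inactive marks
are those of $\mu_{n-1}$. Each of them directly follows a new mark whose link
flag tells whether it was active. We claim:
\begin{quote}
$(*)$ Whenever this item is on top, the current word of marks differs from
$\mu_n$ only in the cursor flags of active marks. Popping the item restores
$\mu_{n-1}$.
\end{quote}
This follows by induction along the path. Reads change only these flags, and a
nested matched push and pop has no net effect by the induction hypothesis. The
matching pop deletes the new marks and reactivates the right old ones. The
information entering the row is irrelevant here, since the first mark is active.

By $(*)$ a matched pop names the symbol that was pushed. A read cannot give the
cursor flag to a mark with letter $\triangleright$, in particular not to the
first active mark. So the cursors advance in step through the $k$ copies of
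$\hat x$, and since $k \geq 2$ no read is possible after $\triangleleft$. Thus
the letters read from the item form a prefix of $x\triangleleft$. Hence the path
is a run, where the initial stacks list the symbols of the unmatched pops.

(b) Consider the times at which the stack holds no pushed item. By $(*)$ the
number of marks does not increase from one such time to the next, and in a
bordered tower it decreases with each unmatched pop. So the initial stacks found
in (a) are finite.

(c) Take an infinite run from finite stacks, and regard the items present after
its first edge as initial. Let $u_0$ be a row that carries this edge and whose
contents spell, for each stack, one mark per item from top to bottom. These marks
have the link flag and no cursor flag, and only the first is active. Let
$\mathcal{U}$ consist of $u_0$ and all rows obtained from it by executing the
further edges of the run in order, along arbitrary paddings, with all bits
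entering a row unset. The proof of $(*)$ applies to these rows. While a pushed
item is on top, the conditions on symbols and letters therefore hold because the
edges are enabled. Otherwise a read has no effect, and a pop deletes the first
mark and activates the second. Every pop deletes a mark. So each of these rows
has the required bordered successors.
\end{proof}

\section{Building Towers by Inserting a Single Word}
\label{sec_insert}

In this section we fix a tile system. The inserted word will be a sequence of
\emph{cells}. A tile is chosen by inserting at a particular gap of a cell, and
the two fragments of the cell record this choice. Old fragments would pile up
and separate neighboring cells by more than any pattern can see. So they are
broken up by further insertions. Lengths modulo $5$ tell which action is next.

\subsection{Legal Insertions}

A \emph{label} is a tile together with a direction, \emph{east} or \emph{west}.
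Let $N$ be a multiple of $5$ and $\Delta = \Sigma\times\{1,\ldots,N\}$. The
second component of a letter is its \emph{index}. For $\sigma\in\Sigma$ let
\[ C_\sigma = (\sigma,1)(\sigma,2)\cdots(\sigma,N). \]
All congruences below are modulo $5$. A \emph{site} of $C_\sigma$ is the gap
after its $i$-th letter, where $i \equiv 3$ and $8 \leq i \leq N-7$. We choose
$N$ large enough to assign to every site of $C_\sigma$ a label of kind $\sigma$
in such a way that all these labels occur. The part of $C_\sigma$ before a site
is a \emph{left scar} and the part after it is a \emph{right scar}. Either one
determines the site and hence the label. We write $L$ for left scars and $R$ for
right scars. Note that
\[ |L| \equiv 3,\quad |L| \geq 8,\qquad |R| \equiv 2,\quad |R| \geq 7, \]
that left scars do not contain the index $N$, and that right scars do not contain
the index $1$. For $\hat x = \sigma_1\cdots\sigma_m$ the word to be inserted is
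\[ z_x = C_{\sigma_1}\cdots C_{\sigma_m}. \]

A \emph{cell} of a word over $\Delta$ is an occurrence of some $C_\sigma$. Cells
do not overlap, and an insertion creates no cells other than those of $z_x$. The
possibly empty factor between two consecutive cells is a \emph{joint}, and we
call these cells \emph{adjacent}. The factors before the first and after the last
cell are the \emph{margins}. A joint is \emph{short} if its length is at most
$4N$. A \emph{wall} is a factor of length $5N$ that contains no cell.

\begin{definition}[due gap, finished joint]
A gap of a joint is \emph{aligned} if its distances from both ends of the joint
are positive multiples of $5$. It is \emph{due} if it is aligned and lies neither
inside a right scar that is a prefix of the joint nor inside a left scar that is
a suffix of the joint. A joint is \emph{finished} if its length is a multiple of
$5$ and it has no due gap.
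\end{definition}

\begin{lemma}
\label{lem_joint}
Let $J$ be a finished joint. Then $|J| \leq 2N$. The due gaps of a joint $RJL$
are the gaps after the $p$-th letter of $J$ with $p \equiv 3$. Cutting $RJL$ at
due gaps as long as possible, in any order, cuts it at exactly these gaps. The
resulting \emph{pieces} are finished. Only the first piece begins with a right
scar, and only the last piece ends with a left scar.
\end{lemma}
\begin{proof}
If $|J| > 2N$, the gap after the $N$-th letter would be due, as scars are shorter
than $N$. The description of the due gaps follows from $|R| \equiv 2$ and
$|L| \equiv 3$. For the remaining claims it suffices to show that no right scar
begins and no left scar ends at one of these gaps.

Since $J$ is finished, each aligned gap of $J$ is inside a right scar at the
start of $J$ or a left scar at its end. In both cases the letter before the gap
has index $\equiv 3$. Now suppose that a right scar begins after the $p$-th
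letter of $J$, where $p \equiv 3$. It does not contain the index $1$, so it lies
within $J$. The gap after its second letter is then an aligned gap of $J$
preceded by an index $\equiv 0$, a contradiction. A left scar that ends with the
$p$-th letter of $J$ also lies within $J$, and the gap before its last three
letters gives the same contradiction.
\end{proof}

\begin{example}
The empty joint is finished, and so is every joint $J = RL$. Let all right scars
considered have length $7$ and all left scars length $8$. Then $R'JL'$ has length
$30$, and its pieces have lengths $10$, $5$, $5$ and $10$. The new scars $R'$ and
$L'$ survive, whereas $R$ and $L$ are cut.
\end{example}

\begin{definition}[legal insertion]
An insertion inside a cell $c$ is legal if it is made at a site and the following
conditions hold, where $t$ is the tile of the site. We say that $c$ \emph{fires}
with tile $t$ in the direction of the site. If the direction is east:
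\begin{itemize}
\item[(F1)] If $c$ has a short joint on its left, this joint has length
$\equiv 2$. If moreover it begins with a right scar with tile $t'$, then
$(t',t) \in H$.
\item[(F2)] If $c$ has a short joint on its right, this joint is finished.
\item[(F3)] $c$ is not directly preceded by a left scar with direction east.
\end{itemize}
If the direction is west:
\begin{itemize}
\item[(F1)] If $c$ has a short joint on its right, this joint has length
$\equiv 3$. If moreover it ends with a left scar with tile $t'$, then
$(t,t') \in H$.
\item[(F2)] If $c$ has a short joint on its left, this joint is finished.
\item[(F3)] $c$ is not directly followed by a right scar with direction west.
\end{itemize}
In both directions:
\begin{itemize}
\item[(F4)] Let $c$ have kind $\triangleright$. If $c$ is directly preceded by a
left scar with tile $t'$, then $(t',t)\in V$. If $c$ has a short joint on its
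left that does not end with a left scar, then $(\bot,t) \in V$.
\item[(F5)] If $c$ is directly preceded by a wall, then $t$ is initial. If $c$ is
directly followed by a wall, then $t$ is final.
\end{itemize}
An insertion at a gap that is not inside a cell is called a \emph{split}. It is
legal if:
\begin{itemize}
\item[(S1)] No wall directly precedes or follows the gap.
\item[(S2)] If there is a cell to the left, the distance to the nearest one is a
positive multiple of $5$, and the gap is not inside a right scar directly
following that cell.
\item[(S3)] If there is a cell to the right, the distance to the nearest one is a
positive multiple of $5$, and the gap is not inside a left scar directly
preceding that cell.
\end{itemize}
\end{definition}

Thus the legal splits in a short joint are those at its due gaps. By (S1), every
joint created by a legal split is short. Legality does not depend on $x$. It is
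also local, and therefore essentially expressible by a finite set of forbidden
pairs. Let $\rho = 6N$, and call a word \emph{trim} if it is empty, or begins
with index $1$ and ends with index $N$.

\begin{lemma}
\label{lem_local}
\begin{enumerate}
\item[(a)] A legal insertion stays legal if the word is cut at a gap that is not
inside a cell and only the part receiving the insertion is kept.
\item[(b)] There is a finite set $F$, independent of $x$, that forbids no legal
insertion. It forbids every illegal insertion that is made in a trim word or at
distance at least $\rho$ from both ends of a word.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The cut does not change which gaps are inside cells. Every violated condition
is witnessed by cells, joints, scars or walls of the part, and these are also
present in the whole word.

(b) By inspection of the conditions, legality is unchanged if all letters except
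the nearest $\rho$ on each side of the gap are removed. Let $F$ consist of the
pairs $(u,v)$ with $|u|,|v| \leq \rho$ such that the insertion between $u$ and
$v$ is illegal in the word $uv$, and such that $uv$ begins with index $1$ if
$|u| < \rho$ and ends with index $N$ if $|v| < \rho$. This set forbids the
illegal insertions in question. Suppose that $(u,v) \in F$ matches around a legal
insertion. On a side where it has fewer than $\rho$ letters, its end is not
inside a cell, and we may cut there by (a). On a side where it has $\rho$
letters, we may cut as well. So the insertion is legal in $uv$, a contradiction.
\end{proof}

\subsection{From Invariant Sets to Derivations}

We call a derivation \emph{anchored} if only finitely many of its insertions are
made at distance less than $\rho$ from an end of the word. It is \emph{balanced}
if, for every letter occurrence and at every time, the numbers of insertions made
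so far directly to its left and directly to its right differ by at most $2$.

\begin{lemma}
\label{lem_complete}
If there is an invariant set for $x$, then there is an infinite derivation by
legal insertions of $z_x$ that is anchored and balanced and never inserts at an
end of the word.
\end{lemma}
\begin{proof}
Take a row $u_0$ of the invariant set, and start with the concatenation of cells
of the corresponding kinds. At the beginning of stage $n$, all joints are
finished and the cells correspond to the tiles of a row $u_n$ of the invariant
set. If $n$ is odd, we fire all these cells with these tiles eastward, from left
to right. If $n$ is even, we fire them westward, from right to left. Each joint
$J$ thereby turns into a joint $RJL$, which we then split at all due gaps.

The cells now form copies of $z_x$. Write down the tile used for each copy that
stems from a firing, and $\bot$ for each copy that stems from a split. This is a
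padding of $u_n$. We let $u_{n+1}$ be a bordered successor along it in the
invariant set.

We discard stage $0$. All later steps are legal. Indeed, all joints are short by
Lemma~\ref{lem_joint}, and (F1) and (F2) hold by the order of the firings and the
conditions on $H$. By the same lemma, a cell is directly preceded by a left scar
only if it is the first cell of a copy and the scar stems from the firing that
created this copy. The symmetric statement holds for right scars. This gives (F4)
and, as the directions alternate, (F3). Walls can only precede the first or
follow the last cell, so (F5) holds.

No insertion is made in a margin, and both margins grow in every stage. So the
derivation is anchored. Up to the end of the stage in which its cell fires, a
letter is next to at most one insertion. If it then lies in a margin, there are
no more. Otherwise let $p$ be its position in its finished joint at the beginning
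of a later stage. In this stage there is an insertion directly to its right iff
$p \equiv 3$, and directly to its left iff $p \equiv 4$. Its next position is
$\equiv p+2$. Thus $p$ runs through the cycle $3,0,2,4,1$, and the two types of
insertion alternate. So the derivation is balanced.
\end{proof}

\subsection{From Derivations to Towers}

For the converse we have to deal with arbitrary start words and arbitrary orders
of steps. The main point is that an infinite derivation cannot neglect any cell.

\begin{lemma}
\label{lem_sound}
If there is an infinite derivation by legal insertions of $z_x$, then there is a
tower for $x$. If the derivation is anchored, then there is a bordered tower.
\end{lemma}
\begin{proof}
\emph{Preparation.} After the first step the word contains cells. Call the joints
present at this time \emph{old}. An old joint may gain scars at its ends, and it
counts as the same joint until it is split. Cut the word within every old joint
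that is never split. One of the finitely many parts receives infinitely many
insertions, and these are legal by Lemma~\ref{lem_local}(a). We keep only this
part, and we start at a time when all its old joints have been split.

Every other joint is created empty or by a split, so it is created short and with
length $\equiv 0$. By (F1), (F2), (S2), (S3) and Lemma~\ref{lem_joint} it can
only change as follows.
\begin{itemize}
\item A finished joint $J$ becomes $RJ$ when the cell on its left fires eastward,
or $JL$ when the cell on its right fires westward. We call $RJ$ an \emph{east
signal} and $JL$ a \emph{west signal}.
\item An east signal $RJ$ becomes $RJL$ when the cell on its right fires
eastward. A west signal $JL$ becomes $RJL$ when the cell on its left fires
westward.
\item An unfinished joint of length $\equiv 0$ is split at a due gap.
\end{itemize}
No other firing is possible next to these joints, and no other split within them.
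In particular, all joints stay short.

\emph{Heights.} Assign integer \emph{heights} to the cells such that adjacent
cells have equal height across a joint of length $\equiv 0$, the left one is
higher by $1$ across an east signal, and the right one is higher by $1$ across a
west signal. This is preserved if firing a cell of height $n$ creates cells of
height $n+1$, and a split creates cells of the same height as the nearest cells.

Only finitely many cells of each height $n$ ever exist. To see this, note that
heights are bounded below, and use induction on $n$. After the last firing of a
cell of height less than $n$, cells of height $n$ are created only by splits.
Count the gaps that do not touch a cell and lie in a joint or margin bordered
only by cells of height $n$. Each of these splits decreases this number, and no
step increases it any more. Since every step creates cells, it follows that the
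heights in our derivation are unbounded.

\emph{Every cell fires eventually.} Assume that a cell $c$ never fires, and
consider the part of the word to its left. A westward firing there removes a west
signal, and it creates a new one unless the fired cell is the leftmost cell. No
other step creates west signals. So a leftmost cell fires westward only finitely
often.

Suppose that after these firings the leftmost cell fires eastward, with left
margin $y$. The margin becomes $yL$, and the new leftmost cell cannot fire
eastward, by (F3). So the margin has to be split before a leftmost cell fires
again. By (S3) and $|L| \equiv 3$, it is then a proper prefix of $y$. Hence a
leftmost cell also fires eastward only finitely often. Every other eastward
firing removes one east signal and creates one. So the number of east signals to
the left of $c$ is bounded over time, and therefore so are the heights to the
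left of $c$. The symmetric argument, using (S2) and $|R| \equiv 2$, bounds the
heights to the right of $c$. This is a contradiction.

Consequently every due gap is split eventually, because the cells next to its
joint cannot fire before.

\emph{The tower.} Call two cells \emph{linked} if at some time they are adjacent
and their joint is finished. A \emph{chain} is a nonempty sequence of cells, from
left to right, in which consecutive cells are linked. The tiles with which these
cells fire form the row of the chain.

Let $c,c'$ be linked by the joint $J$. The first of them to fire turns $J$ into a
signal, and the second turns it into $RJL$. By (F1) for the second firing, the
tiles of $c$ and $c'$ are related by $H$. The joint $RJL$ lies between the last
cell of the copy inserted into $c$ and the first cell of the copy inserted into
$c'$. It is eventually cut into its pieces, with a new copy at each cut, and each
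piece links two consecutive copies.

Given a chain, the copies inserted into its cells and at these cuts thus form a
new chain. Its row is a successor of the row of the given chain. We have just
checked $H$, so consider $V$. The first cell of a copy inserted into $c$ is
directly preceded by the left scar of $c$, and by (S3) this remains so until it
fires. The first cell of a copy inserted at a cut has, when it fires, a joint
$J'$ or $R'J'$ on its left, where $J'$ is a piece other than the last one. This
joint does not end with a left scar, by Lemma~\ref{lem_joint}. In both cases (F4)
gives the required pair in $V$. Starting with a chain of one cell, we obtain a
tower.

\emph{Borders.} Let the original derivation be anchored. We claim that from some
time on no margin is split and both margins have length at least $5N$. At an end
produced by our cutting there are no splits, and the margin grows whenever the
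outermost cell fires, which happens infinitely often. At an original end,
eventually all insertions are at distance at least $6N$ from it. Since the
outermost cell always fires at some later time, the margin then has length at
least $5N$, and a split in it would violate (S1).

Start at such a time, and let $n$ be the largest height present. At each later
time, list from left to right the present cells of height at most $n$ together
with the cells of height $n$ that have fired in the meantime. Two neighbors in
this list are always adjacent in the current word, or else linked and of height
$n$. This holds at the start. When a cell of height $n$ fires, an adjacent cell
of height at most $n$ is separated from it by a finished joint, so the two are
linked and of height $n$. A step that creates cells of height at most $n$ either
fires a listed cell of smaller height or splits the joint of two adjacent listed
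cells. In both cases the new neighbors in the list are adjacent in the word. The
remaining steps do not affect the list or the adjacency of its members.

Finally the list consists of fired cells of height $n$ only, so it is a chain. As
the margins are not split, its first cell is the leftmost cell of the word when
it fires, and its last cell is the rightmost one. The same then holds for all
subsequent chains. By (F5) the resulting tower is bordered.
\end{proof}

\section{Undecidability for One Rule}
\label{sec_main}

It remains to express insertion by a rewrite rule over $\{\la,\lb\}$. We identify
$\Delta$ with $\{1,\ldots,D\}$. A context-free rule expresses it exactly, if
$\la$ stands for a gap.

\begin{theorem}
\label{thm_a}
There is a finite set $\Pi_{\la}$ of linear here-patterns over $\{\la,\lb\}$ such
that the set of words $w \in \{\la,\lb\}^*$ for which $\la \to w$ is
$\Pi_{\la}$-terminating is $\Sigma^0_1$-complete.
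\end{theorem}
\begin{proof}
In an infinite derivation with a rule $\la \to w$, infinitely many steps take
place among the descendants of one letter of the start word. These descendants
form a factor, so the word $\la$ itself has an infinite derivation. By
K\"onig's lemma, termination therefore means that the derivations from $\la$ have
bounded length. This is a $\Sigma^0_1$ property, for any finite set of patterns.

For hardness take the machine $S_{\la}$ and the set $X$ of
Lemma~\ref{lem_hooper}, the tile system of Lemma~\ref{lem_tiles} for this
machine, and the set $F$ of Lemma~\ref{lem_local}. Define
\[ \kappa(d_1\cdots d_k) = \la\lb^{d_1}\la\lb^{d_2}\cdots\la\lb^{d_k},
\qquad
\Pi_{\la} = \{(\kappa(u),\kappa(v)\la) \mid (u,v)\in F\}, \]
and associate with $x$ the rule $\la \to \kappa(z_x)\la$. The occurrences of
$\la$ in $\kappa(y)\la$ correspond to the gaps of $y$. Rewriting one of them
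inserts $z_x$ at this gap. The step is forbidden by $\Pi_{\la}$ iff the insertion
is forbidden by $F$.

If $x \notin X$, then $S_{\la}$ is finitely immortal on $x$. By
Lemmas~\ref{lem_tiles}(c), \ref{lem_complete} and \ref{lem_local}(b) the rule is
not $\Pi_{\la}$-terminating. Conversely, an infinite derivation from $\la$ yields
an infinite sequence of insertions that starts from the empty word and is not
forbidden by $F$. All its words are trim, so the insertions are legal. By
Lemmas~\ref{lem_sound} and \ref{lem_tiles}(a), $S_{\la}$ is immortal on $x$, and
hence $x \notin X$.
\end{proof}

To get beyond $\Sigma^0_1$ we have to enforce anchored derivations. For this we
use a rule that moves one letter $\la$ from the left of the gap to its right.
Balanced derivations can afford this forever. Near an end of the word it is
possible only finitely often.

\begin{theorem}
\label{thm_ab}
There is a finite set $\Pi_{\la\lb}$ of linear here-patterns over $\{\la,\lb\}$
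such that the set of words $w \in \{\la,\lb\}^*$ for which $\la\lb \to w$ is
$\Pi_{\la\lb}$-terminating is $\Pi^0_2$-complete.
\end{theorem}
\begin{proof}
By K\"onig's lemma, termination means that for every word there is a bound on the
length of its derivations. This is a $\Pi^0_2$ property.

For hardness take the machine $S_{\la\lb}$ of Lemma~\ref{lem_fin}, its tile system
and the corresponding set $F$. Let
\[ \lambda(d_1\cdots d_k) = \lb\la^{5d_1}\lb\la^{5d_2}\cdots\lb\la^{5d_k}\lb, \]
and associate with $x$ the rule $\la\lb \to \lambda(z_x)\la$. We call
$n_0,\ldots,n_{k+1}$ the \emph{exponents} of the word
$\la^{n_0}\lb\la^{n_1}\cdots\lb\la^{n_{k+1}}$, and $n_1,\ldots,n_k$ its
\emph{inner} exponents. An inner exponent $n$ \emph{represents} $d\in\Delta$ if
$|n-5d| \leq 2$. A step at an occurrence of $\lb$ with neighboring exponents
$n,n'$ changes these to $n-1$ and $n'+1$, and puts exponents representing $z_x$
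between them. Let $\Pi_{\la\lb}$ forbid this step if
\begin{enumerate}
\item $n$ or $n'$ exceeds $5D+2$, or
\item one of the two is inner, and there is no letter that it represents both
before and after the step, or
\item for some $(u,v) \in F$, the $|u|$ exponents before this $\lb$ are inner and
represent $u$, and the $|v|$ exponents after it are inner and represent $v$.
\end{enumerate}
Each condition says that one of finitely many words surrounds the redex. So
$\Pi_{\la\lb}$ is a finite set of linear here-patterns, and it does not depend on
$x$. We show that the rule is $\Pi_{\la\lb}$-terminating iff $W_x$ is infinite.

\textsc{only if:} Let $W_x$ be finite. Lemmas~\ref{lem_fin}, \ref{lem_tiles}(c)
and \ref{lem_complete} give an infinite, legal and balanced derivation from some
word $y$ that never inserts at an end. Simulate it step by step from
$\lambda(y)$. Since it is balanced, the exponent of a letter $d$ always stays
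within distance $2$ of $5d$. Together with Lemma~\ref{lem_local}(b) this shows
that no step is forbidden.

\textsc{if:} Consider an infinite derivation. An inner exponent that represents
no letter never changes, since the steps on both of its sides are forbidden. Cut
the start word at all these exponents and keep a part with infinitely many steps.
By the second condition, all its inner exponents represent letters at all times,
and these letters do not change. So we obtain an infinite sequence of insertions
of $z_x$, none of which is forbidden by $F$.

This sequence is anchored. Each insertion at the first gap decreases $n_0$, which
never increases, so there are finitely many. Once the first $i$ gaps are no longer
used, $n_i$ cannot increase any more, and each insertion at the next gap decreases
it. By induction, for every $i$ the first $i$ gaps are used finitely often. At the
right end the same argument applies to exponents that can only increase, which the
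first condition keeps bounded.

By Lemma~\ref{lem_local}(b), all insertions are therefore legal from some point
on. By Lemmas~\ref{lem_sound} and \ref{lem_tiles}(b), $S_{\la\lb}$ is finitely
immortal on $x$. Hence $W_x$ is finite.
\end{proof}

We close with three consequences. The first one applies in particular to the
framework of \cite{iws10}, equipped with any finite collection of sound and
computable processors.

\begin{corollary}
From every finite TRS with a finite set of forbidden patterns one can compute a
word $w$ such that the given system terminates iff $\la\lb \to w$ is
$\Pi_{\la\lb}$-terminating. No sound proof method with a recursively enumerable
set of theorems establishes $\Pi_{\la\lb}$-termination of all rules
$\la\lb\to w$ that have this property.
\end{corollary}
\begin{proof}
Rewriting with finitely many rules and patterns is finitely branching, and the
reducts of a term are computable. So its termination is a $\Pi^0_2$ property. A
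$\Pi^0_2$-complete set is not recursively enumerable.
\end{proof}

A loop $t \to^+ C[t\mu]$ is a \emph{$\Pi$-loop} if no step of its infinite
iteration is forbidden by $\Pi$. For finite $\Pi$ it is decidable whether a given
loop is a $\Pi$-loop \cite{loops}.

\begin{corollary}
There is a rule $\la \to w$ that is not $\Pi_{\la}$-terminating and has no
$\Pi_{\la}$-loop.
\end{corollary}
\begin{proof}
Otherwise a search through all loops would semi-decide the complement of the
$\Sigma^0_1$-complete set of Theorem~\ref{thm_a}.
\end{proof}

Finally, there is a version for unrestricted rewriting in which one word is
inserted in a fixed list of contexts.

\begin{corollary}
There are an alphabet $\Delta$ and a finite set
$\mathcal{C} \subseteq \Delta^*\times\Delta^*$ such that the set of words $z$ for
which the string rewriting system $\{uv \to uzv \mid (u,v)\in\mathcal{C}\}$
terminates is $\Pi^0_2$-complete.
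\end{corollary}
\begin{proof}
With $F$ as in the proof of Theorem~\ref{thm_ab}, let
$\mathcal{C} = (\Delta^\rho\times\Delta^\rho)\setminus F$. For $z = z_x$ the steps
of this system are the legal insertions at distance at least $\rho$ from both
ends. By Lemmas~\ref{lem_fin}, \ref{lem_tiles}, \ref{lem_complete} and
\ref{lem_sound} there is an infinite derivation iff $W_x$ is finite.
\end{proof}

\section{Conclusion and Related Work}

We have shown that under one fixed set of linear here-patterns, termination of a
single string rewrite rule has the full complexity of the termination problem.
Under another such set it is undecidable for a rule that does not inspect its
argument at all. Our patterns are overlapped by the rule below the forbidden
position, so the context processor of \cite{iws10} would in general not use them.
Theorem~\ref{thm_ab} sets a limit to the extensions proposed there: no effective
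processors can be complete for all linear here-patterns, even for one string rule.

The undecidability proofs for few rules in \cite{dauchet,ms05} rely on the
branching of terms or on auxiliary rules that transport data. Neither is available
here. Insertion of words under local context conditions is a classical subject of
formal language theory \cite{galiukschov}, where one studies the languages
generated from given axioms by inserting several different words. In our setting
there is one inserted word, the contexts are fixed, and every start word counts.

Our towers resemble tilings of the hyperbolic plane, whose domino problem was
proved undecidable by Kari \cite{kari} and Margenstern \cite{margenstern}. The
plan of reducing an immortality problem to the existence of ever finer rows is
taken from Kari's proof. That proof encodes configurations arithmetically and
builds the tiles from the machine. We need a fixed tile set and blocks whose length
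depends on the input, which is the reason for the marks of
Section~\ref{sec_towers}. The recursion in Lemma~\ref{lem_hooper} is an adaptation
of Hooper's \cite{hooper}.

Several questions remain. Our pattern sets are very large, and we do not know how
few patterns suffice. The proof depends on patterns both for passing information
and for rejecting wrong choices. It therefore says nothing about one string rule
with the empty set of patterns, or under the outermost strategy. It would also be
useful to know for which classes of patterns that are overlapped by the rules
termination of context-free rules is still decidable.

\begin{thebibliography}{99}

\bibitem{bn98} F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem{dauchet} M.~Dauchet.
Simulation of Turing machines by a regular rewrite rule.
\emph{Theoretical Computer Science} 103, 1992.

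\bibitem{egz09} J.~Endrullis, H.~Geuvers and H.~Zantema.
Degrees of undecidability in rewriting. arXiv:0902.4723, 2009.

\bibitem{galiukschov} B.~S.~Galiukschov.
Semicontextual grammars (in Russian).
\emph{Matematicheskaya Logika i Matematicheskaya Lingvistika}, Kalinin
University, 1981.

\bibitem{geser} A.~Geser.
Decidability of termination of grid string rewriting rules.
\emph{SIAM Journal on Computing} 31, 2002.

\bibitem{wrs09} B.~Gramlich and F.~Schernhammer.
Extending context-sensitivity in term rewriting.
\emph{Proc.\ WRS 2009}, EPTCS 15, 2010. arXiv:1001.4437.

\bibitem{iws10} B.~Gramlich and F.~Schernhammer.
Termination of rewriting with and automated synthesis of forbidden patterns.
\emph{Proc.\ IWS 2010}, EPTCS 44, 2010. arXiv:1012.5562.

\bibitem{herman} G.~T.~Herman.
Strong computability and variants of the uniform halting problem.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 17,
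1971.

\bibitem{hooper} P.~K.~Hooper.
The undecidability of the Turing machine immortality problem.
\emph{Journal of Symbolic Logic} 31, 1966.

\bibitem{kari} J.~Kari.
The tiling problem revisited. \emph{Proc.\ MCU 2007}, LNCS 4664, 2007.

\bibitem{kfoury} A.~Kfoury.
String rewriting systems: brief introduction and sample of open problems.
arXiv:2608.19397, 2026.

\bibitem{margenstern} M.~Margenstern.
The domino problem of the hyperbolic plane is undecidable.
\emph{Theoretical Computer Science} 407, 2008.

\bibitem{ms05} Y.~Matiyasevich and G.~S\'enizergues.
Decision problems for semi-Thue systems with a few rules.
\emph{Theoretical Computer Science} 330, 2005.

\bibitem{nyberg} C.-F.~Nyberg-Brodda.
G.~S.~Tseytin's seven-relation semigroup with undecidable word problem.
arXiv:2401.11757, 2024.

\bibitem{soare} R.~I.~Soare.
\emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

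\bibitem{loops} R.~Thiemann, C.~Sternagel, J.~Giesl and P.~Schneider-Kamp.
Loops under strategies \ldots\ continued.
\emph{Proc.\ IWS 2010}, EPTCS 44, 2010. arXiv:1012.5563.

\end{thebibliography}
\end{document}
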